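\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Switching between the phases of the two star model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On its symmetric low temperature line $\theta>1/2$, the two star exponential random graph model has a dense phase and a sparse phase. This paper asks what the graph looks like when a sampler passes from one to the other. For the auxiliary variable sampler and for Glauber dynamics, the switching time and the mixing time are shown to be $\exp\{\Gamma(\theta)n^2+O(n\log n)\}$, with the same constant $\Gamma(\theta)$. The passage goes through a stochastic block model with at most three blocks. This is $G(n,1/2)$ for $\theta\le1$, and an explicit self-complementary model with two blocks for $1<\theta\le\theta_*\approx1.35$. For $\theta>\theta_*$ it is never self-complementary, and as $\theta\to\infty$ it tends to a clique on two thirds of the vertices, or to its complement. Thus the dynamics has two phase transitions which have no counterpart in the Curie-Weiss model.
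\end{abstract}

\maketitle

\section{Introduction}

The two star model is the simplest exponential random graph model with dependent edges. Mukherjee \cite{M} showed that its phase diagram is that of the Curie-Weiss model, and gave a non local Markov chain to simulate from it. In the low temperature simulations of \cite{M}, one run of this chain has all scaled degrees near $0.75$, and another has all of them near $0.25$. A single run must eventually turn one of these histograms into the other. This paper studies how long that takes, and which histogram is seen on the way. The Curie-Weiss analogy suggests that all the degrees move together through $1/2$. This turns out to be correct only on a bounded range of the parameter.

\subsection{Definition of the model and the chains}

Encode a graph on $\{1,\dots,n\}$ by $y=(y_{ij})_{i<j}\in\{-1,1\}^N$, where $N=\binom n2$ and $y_{ij}=y_{ji}=1$ for an edge. Set $k_i:=\sum_{j\ne i}y_{ij}$, so that vertex $i$ has degree $(n-1+k_i)/2$. The model considered is
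\[
\PP_n(y):=\frac{1}{2^NZ}\exp\Big\{\frac{\theta}{2(n-1)}\sum_{i=1}^nk_i^2\Big\},\qquad\theta>\frac12 .
\]
This is the non uniqueness domain $\{\theta_1=0,\ \theta_2=\theta>1/2\}$ of \cite{M}. The law is invariant under taking complements. Constants implied by $O(\cdot)$ may depend on $\theta$, unless the limit $\theta\to\infty$ is being taken.

Let $x(y):=\theta k/(n-1)\in[-\theta,\theta]^n$. For $x\in\R^n$, let $Q_x$ be the law under which the $y_{ij}$ are independent with means $\tanh(x_i+x_j)$. The following chains are reversible for $\PP_n$.
\begin{itemize}
\item The \emph{auxiliary variable sampler} of \cite{M}. Given $y$, draw $z\sim N(x(y),\frac{\theta}{n-1}I_n)$, and then draw the next graph from $Q_z$. In the notation of \cite{M}, $z=\theta\phi$.
\item \emph{Glauber dynamics}. Resample one uniformly chosen $y_{ij}$ given the rest.
\end{itemize}

\subsection{Previous work}

The auxiliary variables originate with Park and Newman \cite{PN}. They were used in \cite{M} to prove concentration of the degrees, and in \cite{MX} to obtain limit laws. The convergence rate of the sampler was left open in \cite{M}. Samplers of this type for general Ising and Potts models are shown to mix fast at high temperature in \cite{AG}.

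At low temperature, Bhamidi, Bresler and Sly \cite{BBS} proved that local chains need time $e^{\Omega(n)}$ to mix. Bresler, Nagaraj and Nichani \cite{BNN} proved that Glauber dynamics mixes fast within a phase when suitably initialized. On the line considered here, a lower bound $e^{cn^2}$ for Glauber dynamics follows from the large deviation theory of Chatterjee and Diaconis \cite{CD} and a bottleneck argument. These results do not give the exponent or the route of the passage, and do not cover the auxiliary variable sampler.

The closest results concern graphs with a fixed edge density. Zhu \cite[Proposition 18]{Z} showed that the two star model conditioned on edge density $1/2$ has a constant optimal graphon exactly when $\theta\le1$, in the present normalization. For such $\theta$ this already yields the correct lower bound on the exponent of Glauber dynamics. Fang, Liu and Wang \cite{FLW} found the corresponding threshold at every density. Kenyon, Radin, Ren and Sadun \cite{KRRS} proved that entropy maximizers with given edge and two star densities have finitely many blocks. They also found a self-complementary two block family at edge density $1/2$, and a breaking of this symmetry. The extremal graphs are cliques and their complements, by Ahlswede and Katona \cite{AK}. Similar shapes appear below, but the problem is different: fixing the edge density at $1/2$ gives the wrong exponent for large $\theta$ (Remark \ref{half}).

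\subsection{The switching problem defined}

Let $\cP$ be the set of probability measures on $[-\theta,\theta]$, with the Wasserstein distance $W_1$. Its elements will be called \emph{profiles}. The profile of a vector $x$ is $\mu_x:=\frac1n\sum_i\delta_{x_i}$. The profile of a graph $y$ is $\mu_{x(y)}$, which is its degree histogram after an affine change of scale. A profile $\sum_jw_j\delta_{a_j}$ describes the stochastic block model with block proportions $w_j$ and edge probabilities $(1+\tanh(a_j+a_l))/2$. Reflecting a profile about $0$ corresponds to taking the complement.

The two phases have profiles $\delta_\pm:=\delta_{\pm m}$, where $m$ is the positive root of $m=\theta\tanh2m$. Fix a sufficiently small $r>0$, and let $B_\pm$ be the set of graphs with profile within distance $r$ of $\delta_\pm$. Start either chain $(Y_t)$ from $\PP_n(\cdot\,|B_+)$. The \emph{switching time} $\tau$ is its hitting time of $B_-$. The mixing time, from the worst initial state and to total variation distance $1/4$, is denoted by $t_{\rm mix}$.

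\subsection{Outline}

Section 2 introduces a free energy on $\cP$, its barrier $\Gamma(\theta)$, and the set of transition profiles at which the barrier is attained.

Section 3 analyzes these profiles. Set $L:=\log\cosh$, and let
\[
\Psi(\beta):=\max_{t\in\R}\Big\{L(t)-\frac{t^2}{2\beta}\Big\}
\]
be the Curie-Weiss pressure, which vanishes exactly for $\beta\le1$. The Curie-Weiss prediction for the barrier is $\Psi(2\theta)/2$. It is shown that
\[
\Gamma(\theta)\le\tfrac12\Psi(2\theta)-\tfrac14\Psi(\theta),
\]
with equality if and only if $\theta\le\theta_*$, for an explicit $\theta_*\approx1.35$. Also $\Gamma(\theta)=8\theta/27+o(1)$ as $\theta\to\infty$.

Section 4 states the main theorems. It proves that $\log\tau$ and $\log t_{\rm mix}$ equal $\Gamma(\theta)n^2+O(n\log n)$ for both chains, and that the chains do pass near a transition profile. One elementary but delicate inequality is deferred to the appendix.

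\section{Simplifying the dynamics}

\subsection{From graphs to profiles}

For $\mu\in\cP$ and $a\in\R$ define
\begin{align*}
F(\mu)&:=\frac1\theta\int a^2\mu(da)-\iint L(a+b)\,\mu(da)\mu(db),\\
V_\mu(a)&:=\frac{a^2}{2\theta}-\int L(a+b)\,\mu(db).
\end{align*}
The space $\cP$ is compact and locally path connected, and $F$ is Lipschitz. Write $F_0:=\min F$ and $F(x):=F(\mu_x)$. For $x\in\R^n$ set
\[
\Lambda(x):=\sum_{i<j}L(x_i+x_j),\qquad f(x):=\exp\Big\{\Lambda(x)-\frac{n-1}{2\theta}|x|^2\Big\}.
\]
In equilibrium the auxiliary vector has density $(\frac{n-1}{2\pi\theta})^{n/2}f/Z$, as in \cite{M}. On $[-\theta,\theta]^n$ one has $\log f(x)=-\frac{n^2}2F(x)+O(n)$.

The vector $x(y)$ lies in a grid $\G\subset[-\theta,\theta]^n$ with $n^n$ points and mesh $2\theta/(n-1)$. The product
\[
f(x)Q_x(y)=2^{-N}\exp\Big\{\langle x,k\rangle-\frac{n-1}{2\theta}|x|^2\Big\}
\]
is maximized over $x$ at $x(y)$, where it equals $Z\PP_n(y)$. Summing over $y$ gives $\sup f\le Z\le n^n\sup f$ and $Z\le\sum_{x\in\G}f(x)$. Thus
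\begin{equation}\label{basic}
\PP_n(y)=\frac{f(x(y))}{Z}Q_{x(y)}(y),\qquad
\frac{f(x)}Z=e^{-\frac{n^2}{2}(F(x)-F_0)+O(n\log n)}\quad(x\in\G).
\end{equation}

If $\mu$ and $\mu+\Delta$ are profiles, then
\begin{equation}\label{expand}
F(\mu+\Delta)=F(\mu)+2\int V_\mu\,d\Delta-\iint L(a+b)\Delta(da)\Delta(db).
\end{equation}
With $A(a):=\Delta((a,\infty))$, integration by parts gives
\begin{equation}\label{parts}
\iint L(a+b)\Delta(da)\Delta(db)=\iint\sech^2(a+b)A(a)A(b)\,da\,db .
\end{equation}

\begin{defn}
A profile $\mu$ is \emph{critical} if it is supported on the global minimizers of $V_\mu$.
\end{defn}

The minimizers of $V_\mu$ lie in $(-\theta,\theta)$. There are finitely many of them because $V_\mu$ is analytic, an observation used in the same way in \cite{KRRS}. The only possible critical point masses are $\delta_0$ and $\delta_\pm$.

\begin{lem}\label{descent}
\begin{enumerate}
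\item[(a)] A critical profile $\mu\ne\delta_\pm$ can be joined to each of $\delta_+,\delta_-$ by a path on which $F<F(\mu)$ except at the start.
\item[(b)] The only local minimizers of $F$ are $\delta_\pm$, and $F_0=-\Psi(2\theta)$.
\item[(c)] Every path component of a set $\{F<c\}$ contains $\delta_+$ or $\delta_-$.
\end{enumerate}
\end{lem}

\begin{proof}
The even function $F(\delta_a)=a^2/\theta-L(2a)$ strictly decreases on $[0,m]$ and strictly increases afterwards. This proves (a) for $\delta_0$.

Let $\mu$ be critical with atoms $a_1<\dots<a_l$, $l\ge2$. Then $V_\mu'$ has at least three zeros in $[a_1,a_l]$. If $a_1\ge0$ then $V_\mu'$ is strictly convex there, which is impossible. Thus $a_1<0$, and likewise $a_l>0$. Along the segment from $\mu$ to $\delta_{a_l}$, the linear term of \eqref{expand} vanishes and $A\ge0$ in \eqref{parts}. So $F$ strictly decreases. Continue from $\delta_{a_l}$ to $\delta_+$ through point masses. The path to $\delta_-$ uses $a_1$, and (a) follows.

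If $\mu$ is not critical and $a$ minimizes $V_\mu$, then $F$ decreases to first order from $\mu$ towards $\delta_a$. Together with (a) this gives (b). For (c), the minimum of $F$ over the closure of a component is attained inside the component, which is open. It is therefore a local minimum.
\end{proof}

\subsection{The barrier and the transition profiles}

\begin{defn}
Let $F_*$ be the infimum, over continuous paths in $\cP$ from $\delta_+$ to $\delta_-$, of the maximum of $F$ on the path. Set
\[
\Gamma(\theta):=\tfrac12(F_*-F_0).
\]
Every such path contains a profile of mean zero, so $F_*>F_0$ by compactness. By Lemma \ref{descent}, $\{F<F_*\}$ has exactly two path components $\Omega_\pm\ni\delta_\pm$. The elements of $\cC:=\overline{\Omega_+}\cap\overline{\Omega_-}$ are the \emph{transition profiles}.
\end{defn}

Note that $F=F_*$ on $\cC$. The radius $r$ is taken so small that the closed $r$-balls about $\delta_\pm$ lie in $\Omega_\pm$.

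A critical profile $\sum_jw_j\delta_{a_j}$ will be called \emph{doubly unstable} if there are linear forms $\epsilon_j,\xi_j$ on $\R^2$, with $\sum_j\epsilon_j=0$, such that
\[
s\mapsto F\Big(\sum_j(w_j+\epsilon_j(s))\,\delta_{a_j+\xi_j(s)}\Big)
\]
has a negative definite Hessian at $s=0$. Its gradient there vanishes by \eqref{expand}.

The next lemma adapts two standard ideas to $\cP$: the notion of a gate in metastability \cite{BdH}, and the principle that a mountain pass has Morse index at most one \cite{H}.

\begin{lem}\label{gate}
\begin{enumerate}
\item[(a)] For every open $\cN\supset\cC$ there is $\varepsilon>0$ such that every path in $\{F\le F_*+\varepsilon\}$ from $\Omega_+$ to $\Omega_-$ meets $\cN$. In particular $\cC\neq\emptyset$.
\item[(b)] $\cC$ is the set of minimizers of $F$ among the critical profiles other than $\delta_\pm$.
\item[(c)] No transition profile is doubly unstable.
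\end{enumerate}
\end{lem}

\begin{proof}
(a) There is no local minimizer at level $F_*$, so $\{F\le F_*\}=\overline{\Omega_+}\cup\overline{\Omega_-}$. The compact sets $\overline{\Omega_\pm}\setminus\cN$ are disjoint, and so have disjoint open neighborhoods. By compactness these neighborhoods cover $\{F\le F_*+\varepsilon\}\setminus\cN$ for small $\varepsilon$. A path cannot pass from one to the other. If $\cC$ were empty, the choice $\cN=\emptyset$ would contradict the definition of $F_*$.

(b) Suppose $\mu\in\cC$ is not critical, and let $a$ minimize $V_\mu$. By continuity there is $t_0>0$ such that $F((1-t)\nu+t\delta_a)$ strictly decreases on $[0,t_0]$ for all $\nu$ near $\mu$. For $\nu=\mu$ the endpoint lies in one of the two components, say $\Omega_+$. The same then holds for all $\nu$ near $\mu$. Choosing $\nu\in\Omega_-$ joins the two components inside $\{F<F_*\}$, a contradiction.

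Conversely, let $\mu\ne\delta_\pm$ be critical. Lemma \ref{descent}(a) gives $F(\mu)\ge F_*$, and $\mu\in\cC$ in case of equality.

(c) Suppose $\mu=\sum w_j\delta_{a_j}\in\cC$ is doubly unstable. Choose continuous functions $\chi_j$ with disjoint compact supports in $(-\theta,\theta)$ and $\chi_j(a_j)=1$. For a profile $\nu$ and small $s\in\R^2$, form $\nu^s$ as follows. Multiply $\nu$ by $1+\sum_j\chi_j\epsilon_j(s)/w_j$, normalize, and push forward by $a\mapsto a+\sum_j\chi_j(a)\xi_j(s)$.

The Hessian of $s\mapsto F(\nu^s)$ is jointly continuous in $(\nu,s)$. Hence there is a closed disc about $0$ on which this function is concave for all $\nu$ near $\mu$, and on whose boundary $F(\mu^s)<F_*$. The boundary loop of $\mu$ lies in one component, say $\Omega_+$, and so does that of every nearby $\nu$. Choose such a $\nu$ in $\Omega_-$. By concavity $F(\nu^s)\le F(\nu)$ along some radius of the disc. This again joins the two components.
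\end{proof}

\section{Identification of the transition profiles}

The first two lemmas bound the number of blocks.

\begin{lem}\label{four}
A critical profile with at least four atoms is doubly unstable.
\end{lem}

\begin{proof}
Take atoms $a_1<\dots<a_4$ and put $I_j=(a_j,a_{j+1})$. Move mass among them so that $A=\sum_{j=1}^3c_j1_{I_j}$. By \eqref{expand} and \eqref{parts} this changes $F$ by $-c^\top Mc$, where
\[
M_{jl}:=\int_{I_j}\int_{I_l}\sech^2(a+b)\,db\,da .
\]
The sign of $\det M$ follows from a classical total positivity argument \cite{K}. Write
\[
\sech^2(a+b)=4e^{2a}e^{-2b}\int_0^\infty t\,e^{-te^{2a}}e^{-te^{-2b}}\,dt .
\]
For $t_1<t_2<t_3$, the determinant $\det[e^{-t_ju_l}]$ is nonzero and has one fixed sign when $u_1<u_2<u_3$. It has the opposite sign when $u_1>u_2>u_3$. By the Cauchy-Binet formula, $\det[\sech^2(b_j+b_l')]<0$ for all increasing triples $(b_j)$ and $(b_l')$. Integrating gives $\det M<0$. Since $M$ is symmetric and $M_{11}>0$, it has two positive eigenvalues.
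\end{proof}

\begin{lem}\label{two}
If $\theta\le3/2$, a critical profile has at most two atoms.
\end{lem}

\begin{proof}
Write $V_\mu''=1/\theta-\kappa$, with $\kappa(a):=\int\sech^2(a+b)\mu(db)$. Since $(\sech^2)''=4\sech^2-6\sech^4$, Jensen's inequality gives $\kappa''\le4\kappa-6\kappa^2$. Thus $u:=\frac23-\kappa$ satisfies $u''+4u\ge0$.

Suppose $a<a'$ and $u(a),u(a')<0$. Then for some $b$ the numbers $t=-\tanh(a+b)$ and $t'=\tanh(a'+b)$ satisfy $t^2+t'^2<2/3$. This gives
\[
\tanh^2(a'-a)=\frac{(t+t')^2}{(1+tt')^2}<\frac{2/3+2tt'}{(1+tt')^2}\le\frac34,
\]
and so $a'-a<\pi/2$. The operator $u''+4u$ obeys the maximum principle on intervals shorter than $\pi/2$. Hence $u<0$ on $[a,a']$.

So $\{\kappa>2/3\}$ is an interval or is empty, and $\kappa''<0$ on it. Since $1/\theta\ge2/3$, the set $\{V_\mu''<0\}$ is also an interval or is empty. Therefore $V_\mu$ has at most two local minimizers.
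\end{proof}

The second threshold is defined next. For $d>0$ set $T=\tanh d$, $X=T^2$ and
\begin{equation}\label{series}
\gamma:=\frac dT=\sum_{j\ge0}\frac{X^j}{2j+1},\quad
\lambda:=\frac{2L(d)}{X}=\sum_{j\ge0}\frac{X^j}{j+1},\quad
D:=\lambda\Big(2-X-\frac1\gamma\Big)-1 .
\end{equation}
Then
\[
\gamma D=\gamma\Big(1+\sum_{j\ge2}\frac{j-1}{j(j+1)}X^j\Big)-\lambda .
\]
This power series starts with $-X/6$. For $j\ge2$ its $j$th coefficient is at least $\frac1{2j+1}-\frac1{j(j+1)}>0$. So $\gamma D/X$ is strictly increasing in $d$. Direct evaluation gives $D\approx-0.0018$ at $d=1.06$, and $D\approx0.0007$ at $d=1.07$.

\begin{defn}\label{star}
Let $d_*\in(1.06,1.07)$ be the unique positive zero of $D$, and set
\[
\theta_*:=d_*/\tanh d_*\in(1.349,\,1.356).
\]
For $\theta>1$ let $d_\theta$ be the positive root of $d=\theta\tanh d$, and set
\[
\mu_{\rm sym}:=\tfrac12(\delta_{d_\theta/2}+\delta_{-d_\theta/2}).
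\]
\end{defn}

Here $F(\mu_{\rm sym})=-\Psi(\theta)/2$, and $D(d_\theta)>0$ exactly when $\theta>\theta_*$. The equation $V_\mu'=0$ at the atoms shows that $\mu_{\rm sym}$ is the only possible symmetric critical profile with two atoms.

\begin{lem}\label{sym}
If $\theta>\theta_*$, every symmetric critical profile with two or three atoms is doubly unstable.
\end{lem}

\begin{proof}
Write $\mu=w\delta_{-a}+w_0\delta_0+w\delta_a$, and put $V=V_\mu$, $T=\tanh2a$, $\ell=L(2a)$. Move mass $\epsilon$ from $-a$ to $a$, and shift both of these atoms by $\xi$. By \eqref{expand}, the change in $F$ to second order is
\[
-\Big[2\ell\epsilon^2+4wT\epsilon\xi+\big(2w^2(2-T^2)-2wV''(a)\big)\xi^2\Big].
\]
This is negative definite if
\begin{equation}\label{test}
2-T^2-T^2/\ell>V''(a)/w .
\end{equation}
If $w_0=0$ then $V''(a)=T/d_\theta-(2-T^2)/2$, and \eqref{test} is the inequality $D(d_\theta)>0$.

Suppose $w_0>0$. Put $p=\theta w$, $q=\tanh^2a$ and $\sigma=a/\tanh a=\sum_{j\ge0}q^j/(2j+1)$. The equation $V'(a)=0$ reads $\theta w_0=\sigma-2p/(1+q)$. Substituting this in $V''(0)\ge0$ gives
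\[
p\ge\frac{(\sigma-1)(1+q)}{2q^2}.
\]
The same substitution turns \eqref{test} into
\[
p\Big[4-2T^2-\frac{T^2}\ell-\frac{2(1-q)}{1+q}\Big]>1-\sigma(1-q).
\]
Since $T^2=4q/(1+q)^2$ and $\ell=\log\frac{1+q}{1-q}\ge2q$, the bracket is at least $6q^2/(1+q)^2$. It thus suffices to show that $3(\sigma-1)/(1+q)>1-\sigma(1-q)$. This is equivalent to the positivity of
\[
(4-q^2)\sigma-4-q=\frac q3-\frac{q^2}5+\sum_{j\ge3}\Big(\frac4{2j+1}-\frac1{2j-3}\Big)q^j,
\]
which is clear for $0<q<1$.
\end{proof}

\begin{lem}\label{asym}
If $\theta\le\theta_*$, every critical profile with two atoms is symmetric.
\end{lem}

Lemma \ref{asym} rules out an asymmetric route becoming cheaper before $\mu_{\rm sym}$ is doubly unstable. Its proof is in the appendix. The parameter range is now split into cases, using Lemma \ref{gate} throughout.

\begin{itemize}
\item $1/2<\theta\le1$.

Here every $V_\mu$ is strictly convex, so critical profiles are point masses. Thus $\cC=\{\delta_0\}$ and $F_*=0$.

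\item $1<\theta\le\theta_*$.

For $\theta>1$ the profile $\delta_0$ is not critical, because $V_{\delta_0}''(0)=1/\theta-1<0$. Lemmas \ref{two} and \ref{asym} leave one candidate. Thus $\cC=\{\mu_{\rm sym}\}$ and $F_*=-\Psi(\theta)/2$.

\item $\theta>\theta_*$.

By Lemmas \ref{four} and \ref{sym}, every transition profile has two or three atoms and is not symmetric. On the segment joining $\delta_{d_\theta/2}$ to $\delta_{-d_\theta/2}$, the function $F$ has a strict maximum at $\mu_{\rm sym}$. Both endpoints descend to $\delta_\pm$ through point masses. So $F_*\le F(\mu_{\rm sym})$, and equality would put $\mu_{\rm sym}$ in $\cC$. Hence $F_*<-\Psi(\theta)/2$.
\end{itemize}

The last lemma of this section treats large $\theta$.

\begin{lem}\label{large}
For all sufficiently large $\theta$, every transition profile is, up to reflection, of the form $w\delta_a+(1-w)\delta_b$. As $\theta\to\infty$,
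\[
(w,a/\theta,b/\theta)\to(2/3,\,1/3,\,-1),\qquad\Gamma(\theta)=8\theta/27+o(1).
\]
\end{lem}

\begin{proof}
Rescale profiles to $[-1,1]$. Since $0\le|t|-L(t)\le\log2$, the functions $F/\theta$ and $V_\mu(\theta u)/\theta$ converge uniformly to
\[
\bar F(\nu):=\int u^2d\nu-\iint|u+v|\,d\nu\,d\nu,\qquad\bar V_\nu(u):=\frac{u^2}2-\int|u+v|\,\nu(dv).
\]
Consider the path $\nu_w=w\delta_{2w-1}+(1-w)\delta_{-1}$, $0\le w\le1$, which describes a growing clique. Bound $|u+v|$ below by $u+v$ if both points come from the first atom, and by $-(u+v)$ otherwise. This gives
\[
\bar F(\nu_w)\le-(1-4w^2+4w^3)\le-11/27 .
\]
On the other hand, if $\nu$ has mean zero and second moment $S$, then $\bar F(\nu)\ge S-\sqrt{2S}\ge-1/2$. So any limit $\nu$ of rescaled transition profiles satisfies
\begin{equation}\label{window}
-1/2\le\bar F(\nu)\le-11/27 .
\end{equation}

Such a limit has atoms $u_1<\dots<u_l$, $l\le3$, all minimizing $\bar V_\nu$. This function consists of parabolas of equal curvature, joined at concave kinks located at the points $-u_j$. No atom is at a kink, so after a reflection $u_1+u_l<0$. All kinks then lie to the right of $u_1$, and $\bar V_\nu'(u_1)=0$ gives $u_1=-1$.

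The kink $-u_1$ lies to the right of all atoms. Each of the $l-1$ gaps between atoms must contain a kink, and so contains exactly one. As the minima have equal height, that kink is the midpoint of the gap. The length of the gap equals the drop of $\bar V_\nu'$ at the kink, which is twice the corresponding weight. For $l=1,2,3$ these conditions give respectively
\[
\delta_{-1},\qquad\tfrac13\delta_{-1}+\tfrac23\delta_{1/3},\qquad\tfrac15\delta_{-1}+\tfrac25\delta_{-1/5}+\tfrac25\delta_{3/5},
\]
with $\bar F=-1,\ -11/27,\ -9/25$. Only the second satisfies \eqref{window}.

For this $\nu$ the only minimizers of $\bar V_\nu$ are $-1$ and $1/3$. So, up to reflection, all atoms of $\mu\in\cC$ lie in two intervals of length $o(\theta)$ about $-\theta$ and $\theta/3$. Sums of two points of these intervals have modulus at least $\theta/2$. Hence $V_\mu''\ge1/\theta-4e^{-\theta}>0$ on both, and each contains exactly one atom.

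At these sums, $\tanh t=\operatorname{sgn}t+O(e^{-\theta})$ and $L(t)=|t|-\log2+O(e^{-\theta})$. Up to errors $O(e^{-\theta})$, the equations $V_\mu'(a)=V_\mu'(b)=0$ and $V_\mu(a)=V_\mu(b)$ become
\[
a/\theta=2w-1,\qquad b/\theta=-1,\qquad6w^2=4w .
\]
Thus $F_*=-11\theta/27+\log2+o(1)$. Finally $F_0=-\theta+\log2+o(1)$.
\end{proof}

\section{Statement and proofs of main results}

\begin{thm}\label{main1}
Fix $\theta>1/2$ and a sufficiently small $r>0$. The following hold as $n\to\infty$, both for the auxiliary variable sampler and for Glauber dynamics.
\begin{enumerate}
\item[(a)] $\log t_{\rm mix}=\Gamma(\theta)n^2+O(n\log n)$.
\item[(b)] There is $C<\infty$ such that $|\log\tau-\Gamma(\theta)n^2|\le Cn\log n$ with probability tending to one.
\item[(c)] Let $\eta>0$. With probability tending to one there is a time $t\le\tau$ at which $y=Y_t$ and $x=x(y)$ satisfy $W_1(\mu_x,\cC)\le\eta$ and
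\begin{equation}\label{cut}
\max_{S,S'\subset\{1,\dots,n\}}\Big|\sum_{i\in S,\,j\in S',\,i\ne j}\big(y_{ij}-\tanh(x_i+x_j)\big)\Big|\le\eta n^2 .
\end{equation}
\end{enumerate}
\end{thm}

Part (c) says that the graph itself passes close, in the cut metric, to the block model of a transition profile.

\begin{thm}\label{main2}
For every $\theta>1/2$,
\[
\Gamma(\theta)=\tfrac12\Psi(2\theta)+\tfrac12\min F(\mu),
\]
where the minimum is over critical profiles $\mu\ne\delta_\pm$ with at most three atoms. The minimizers are exactly the transition profiles. With $\theta_*$ and $\mu_{\rm sym}$ as in Definition \ref{star}:
\begin{enumerate}
\item[(a)] If $\theta\le1$, then $\cC=\{\delta_0\}$ and $\Gamma(\theta)=\frac12\Psi(2\theta)$.
\item[(b)] If $1<\theta\le\theta_*$, then $\cC=\{\mu_{\rm sym}\}$ and $\Gamma(\theta)=\frac12\Psi(2\theta)-\frac14\Psi(\theta)$.
\item[(c)] If $\theta>\theta_*$, then no transition profile is symmetric, and $\Gamma(\theta)<\frac12\Psi(2\theta)-\frac14\Psi(\theta)$. Every transition profile has two or three atoms. It has exactly two if $\theta\le3/2$ or if $\theta$ is sufficiently large.
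\item[(d)] As $\theta\to\infty$, $\Gamma(\theta)=8\theta/27+o(1)$. Up to complementation, the block models of the transition profiles tend to a clique on two thirds of the vertices, with the other vertices isolated.
\end{enumerate}
In particular $\Gamma$ is not analytic at $1$ or at $\theta_*$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{main2}]
The formula follows from Lemmas \ref{descent}, \ref{gate} and \ref{four}. Parts (a) to (d) are the three cases of section 3, together with Lemmas \ref{two} and \ref{large}. For the last claim, note that $\Psi$ is analytic and positive on $(1,\infty)$. So at each of the two points the formula valid on the left continues analytically, and differs from $\Gamma$ on the right.
\end{proof}

Theorem \ref{main1} needs two more lemmas. The auxiliary variable sampler can reach any graph in one step, so it might jump over the barrier. The first lemma shows that a jump costs at least as much as the worst profile that it skips. For $x,x'\in\G$ put $x_u:=(1-u)x+ux'$ and
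\[
K(x,x'):=\max_{0\le u\le1}\Big\{F(x_u)+\frac{u(1-u)}{2\theta^2n}|x-x'|^2\Big\}.
\]

\begin{lem}\label{step}
For either chain started from $\PP_n$, uniformly in $c$,
\[
\PP\big(K(x(Y_0),x(Y_1))\ge c\big)\le e^{-\frac{n^2}2(c-F_0)+O(n\log n)} .
\]
\end{lem}

\begin{proof}
For Glauber dynamics $K(x(Y_0),x(Y_1))=F(x(Y_0))+O(n^{-2})$, and \eqref{basic} applies.

For the sampler, fix $x,x'\in\G$ and $u\in[0,1]$, and let $k,k'$ be the corresponding vectors of row sums. Let $R(k)$ be the fraction of all graphs with row sums $k$. Let $g$ be the $N(0,\frac\theta{n-1}I_n)$ density. The row sums and the auxiliary vector have joint density
\[
p(k,z)=Z^{-1}R(k)e^{\langle z,k\rangle}g(z).
\]
Given $z$, the graphs $Y_0,Y_1$ are independent with the same law. The marginal density $p(z)$ is at least $p(k,z)$ and $p(k',z)$. So the pair $(k,k')$ has probability
\[
\int\frac{p(k,z)p(k',z)}{p(z)}dz\le\int p(k,z)^{1-u}p(k',z)^udz
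=\frac{R(k)^{1-u}R(k')^u}{Z}\,e^{\frac{n-1}{2\theta}|x_u|^2}.
\]
For every $v\in\R^n$ one has $R(k)\le e^{\Lambda(v)-\langle v,k\rangle}$, because $Q_v$ is a probability measure. Apply this to $k$ and $k'$ with
\[
v=x_u+\frac{x-x_u}{2\theta},\qquad v'=x_u+\frac{x'-x_u}{2\theta}.
\]
Put $J:=(n-1)u(1-u)|x-x'|^2/(4\theta^2)$. The Hessian of $\Lambda$ is at most $2(n-1)I_n$, so
\begin{align*}
(1-u)\Lambda(v)+u\Lambda(v')&\le\Lambda(x_u)+J,\\
(1-u)\langle v,k\rangle+u\langle v',k'\rangle&=\tfrac{n-1}\theta|x_u|^2+2J .
\end{align*}
The pair therefore has probability at most $f(x_u)e^{-J}/Z$. Optimize over $u$, use $Z\ge\sup f$, and sum over the at most $n^{2n}$ pairs.
\end{proof}

The second lemma is a path argument in the spirit of Holley and Stroock \cite{HS}. It is run on the grid $\G$, which has only $e^{O(n\log n)}$ points. The passage to Glauber dynamics through conditional product measures is as in \cite{BB}.

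\begin{lem}\label{upper}
For both chains, $\log t_{\rm mix}\le\Gamma(\theta)n^2+O(n\log n)$.
\end{lem}

\begin{proof}
Let $h$ be a function on graphs, with mean $M(x)$ and variance $v(x)$ under $Q_x$. The Dirichlet form of the sampler is $\cE(h)=\E\Var(h|z)=\E\,v(z)$.

Let $x\in\G$ and $\|x-x'\|_\infty=O(1/n)$. Then $Q_{x'}/Q_x$ and $f(x')/f(x)$ are $e^{O(n)}$. Hence $v(x)\le e^{O(n)}v(x')$, and
\begin{equation}\label{link}
(M(x')-M(x))^2\le\E_{Q_{x'}}(h-M(x))^2\le e^{O(n)}v(x).
\end{equation}
Restrict the integral defining $\cE(h)$ to a cube of side $1/n$ about $x$. By \eqref{basic},
\begin{equation}\label{local}
v(x)\le\cE(h)\,e^{\frac{n^2}2(F(x)-F_0)+O(n\log n)},\qquad x\in\G .
\end{equation}

Let $x^+\in\G$ be the rounding of $(m,\dots,m)$, and fix $x\in\G$. By Lemma \ref{descent}(c) there is a path $\nu_t$ from $\mu_x$ to $\delta_+$ on which $F<\max(F(x),F_*)+1/n$. Rank the coordinates of $x$. To the coordinate of rank $i$, assign the average of the quantile function of $\nu_t$ over $[(i-1)/n,i/n]$. This gives a continuous path in $[-\theta,\theta]^n$ from $x$ to $(m,\dots,m)$, whose profile stays within $2\theta/n$ of $\nu_t$.

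Round this path to $\G$ and erase loops. The result is a sequence of at most $n^n$ points from $x$ to $x^+$. Its steps have sup norm $O(1/n)$, and $F\le\max(F(x),F_*)+O(1/n)$ along it. By \eqref{link} and \eqref{local},
\[
v(x)+(M(x)-M(x^+))^2\le\cE(h)\,e^{\frac{n^2}2(\max(F(x),F_*)-F_0)+O(n\log n)} .
\]
By \eqref{basic}, $\PP_n\le\sum_{x\in\G}Z^{-1}f(x)Q_x$. Since $\max(F(x),F_*)-F(x)\le2\Gamma$, it follows that
\[
\Var_{\PP_n}h\le\sum_{x\in\G}\frac{f(x)}Z\big[v(x)+(M(x)-M(x^+))^2\big]\le e^{\Gamma n^2+O(n\log n)}\cE(h).
\]
This bounds the spectral gap of the sampler from below.

Let $y_{-e}$ denote $y$ with the pair $e$ left out. The Efron-Stein inequality for $Q_z$ gives
\[
\cE(h)\le\sum_e\E\Var(h|z,y_{-e})\le\sum_e\E\Var(h|y_{-e}).
\]
The last sum is $N$ times the Dirichlet form of Glauber dynamics. So both gaps are at least $e^{-\Gamma n^2-O(n\log n)}$. Both chains are reversible with nonnegative spectrum, and therefore
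\[
t_{\rm mix}\le1+{\rm gap}^{-1}\log(4/\min\PP_n)
\]
by \cite[Chapter 12]{LP}. The logarithm is $O(n^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
By \eqref{basic}, Lemma \ref{descent}(b) and symmetry, $\PP_n(B_\pm)\to1/2$. For large $n$, probabilities for the chain started from $\PP_n(\cdot\,|B_+)$ are thus at most three times those for the stationary chain. Also, from any state the chain is in $B_-$ after $t_{\rm mix}$ steps with probability at least $1/5$. So $\tau\le n\,t_{\rm mix}$ with probability tending to one.

Interpolate linearly between $x(Y_0),\dots,x(Y_\tau)$. The profiles form a continuous path from $\Omega_+$ to $\Omega_-$, and so some step has $K\ge F_*$. Lemma \ref{step} gives
\[
\PP(\tau\le t)\le3t\,e^{-\Gamma n^2+O(n\log n)} .
\]
These two bounds on $\tau$, along with Lemma \ref{upper}, prove (a) and (b).

For (c), choose $\eta'\in(0,\eta)$ so that $F\ge F_*-\eta^2/4$ within distance $\eta'$ of $\cC$. Put $\zeta:=\min\{\eta^2/4,\ (\eta'/(4\theta))^2\}$. Let $\cN$ be the open set where $W_1(\cdot,\cC)<\eta'/2$ and $F>F_*-\zeta$. Take $\varepsilon\le\zeta$ from Lemma \ref{gate}(a), and set $t_1:=e^{(\Gamma+\varepsilon/4)n^2}$.

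By (b) and Lemma \ref{step}, with probability tending to one $\tau\le t_1$ and all steps up to time $t_1$ have $K\le F_*+\varepsilon$. The interpolated path then meets $\cN$, say at the point $x_u$ of a step $(x,x')$. For this step,
\[
\min(u,1-u)^2\,\frac{|x-x'|^2}n\le u(1-u)\frac{|x-x'|^2}n\le4\theta^2\zeta\le(\eta'/2)^2 .
\]
So one of the two graphs of the step has its profile within $\eta'$ of $\cC$, and hence has $F\ge F_*-\eta^2/4$.

It remains to check \eqref{cut} for this graph. For fixed $x$, Hoeffding's inequality shows that \eqref{cut} fails with $Q_x$-probability at most $2\cdot4^ne^{-\eta^2n^2/4}$. By \eqref{basic}, the graphs which violate \eqref{cut} and have $F(x(y))\ge F_*-\eta^2/4$ have total mass at most $e^{-(\Gamma+\eta^2/8)n^2+O(n\log n)}$. Since $\varepsilon/4\le\eta^2/16$, the probability of visiting one of them by time $t_1$ tends to zero.
\end{proof}

\begin{remark}\label{half}
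In the Curie-Weiss model the bottleneck is zero magnetization. The analogous set here, edge density $1/2$, is not the bottleneck for large $\theta$. It contains a graph close to a clique on $n/\sqrt2$ vertices, for which $\sum_ik_i^2\sim(\sqrt2-1)n^3$. Since $Z\le e^{\theta n^2/2}$, its probability is at least
\[
\exp\Big\{-\Big(\frac{2-\sqrt2}2\,\theta+\frac{\log2}2+o(1)\Big)n^2\Big\}.
\]
But $(2-\sqrt2)/2=0.2928\ldots$ is less than $8/27=0.2962\ldots$. By Theorem \ref{main2}(d), the edge density at the barrier tends instead to $4/9$ or $5/9$.
\end{remark}

\section{Conclusion}

On the symmetric low temperature line, the equilibrium free energy of the two star model is analytic and agrees with that of the Curie-Weiss model. The exponent of the switching time agrees with the Curie-Weiss prediction only for $\theta\le1$. Beyond $1$ the vertices change phase in groups, and beyond $\theta_*$ the state at the barrier also loses its symmetry. Resampling every edge at once, as the auxiliary variable sampler does, leaves the exponent unchanged.

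Two points are not settled here. Transition profiles with three atoms have not been excluded on a bounded range of $\theta$ above $3/2$. Also, uniqueness of the transition profile up to reflection has not been proved for $\theta>\theta_*$.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{asym}]
Let $\mu$ be critical, with atoms $a>b$ of weights $(1+z)/2$ and $(1-z)/2$. Write $V=V_\mu$, $s=a+b$ and $d=a-b$. After a reflection $s\ge0$. Use the notation \eqref{series} for this $d$, and put
\[
t=\tanh s,\qquad q=t^2,\qquad v=tT,\qquad E=\frac{T(1-q)}{1-v^2}.
\]
The addition formulas give $\tanh(s\pm d)=t\pm E(1\mp v)$ and $L(s\pm d)-L(s)=\ell_\pm$, where $\ell_\pm:=L(d)+\log(1\pm v)$. The equations $V'(a)=V'(b)=0$ and $V(a)=V(b)$ become
\begin{gather}
d=\theta E(1-zv),\qquad s=2\theta t+\theta E(z-v),\label{pos}\\
sd=\theta[(1+z)\ell_+-(1-z)\ell_-].\label{height}
\end{gather}
If $s=0$ then $z=0$, and $\mu$ is symmetric. Assume that $s>0$. A contradiction is derived in four steps.

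\emph{Step 1: elimination of the weights.} Put $\sigma=s/t=\sum_{j\ge0}q^j/(2j+1)$. By \eqref{pos}, $d+vs=\theta T(1+q)$, that is,
\begin{equation}\label{theta}
\gamma=\theta+q(\theta-\sigma).
\end{equation}
Define
\begin{align*}
J_e&:=(1+v)\log(1+v)+(1-v)\log(1-v)=\sum_{j\ge1}\frac{v^{2j}}{j(2j-1)},\\
J_o&:=(1+v)\log(1+v)-(1-v)\log(1-v)=2v-\sum_{j\ge1}\frac{v^{2j+1}}{j(2j+1)}.
\end{align*}
Since $2L(d)=X\lambda$, one has the identity
\[
(1-v^2)[(1+z)\ell_+-(1-z)\ell_-]=(1-zv)(vX\lambda+J_o)+(z-v)(X\lambda+J_e).
\]
Multiply it by $\theta E$, and use \eqref{pos} and \eqref{height}. This gives
\[
sdT(1-q)=d(vX\lambda+J_o)+(s-2\theta t)(X\lambda+J_e).
\]
By \eqref{theta}, $(1+q)(s-2\theta t)=s(1-q)-2\gamma t$. Multiplying the last display by $(1+q)/(dv)$ therefore yields $H=0$, where
\[
H:=(1+q)\Big(X\lambda+\frac{J_o}v\Big)-2\Big(\lambda+\frac{J_e}X\Big)
+(1-q)\sigma\Big[\frac{\lambda+J_e/X}\gamma-1-q\Big].
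\]
The remaining steps show that $H>0$.

\emph{Step 2: the range of the variables.} Two integrations by parts give
\[
\int_b^a(u-b)(a-u)V'''(u)\,du=0 .
\]
The function $-\tanh''$ is odd, and positive on $(0,\infty)$. So the contribution of an atom $c$ to this integral has the sign of $s/2+c$. The atom $a$ contributes a positive amount. Hence $s/2+b<0$, which means $s<d/2$.

By \eqref{theta} and $\theta\le\theta_*<1.356$,
\[
\gamma\le1.356+q\,(0.356-q/3-q^2/5)<1.436 .
\]
At $d=1.2$ the values are $\gamma=1.4394\ldots$, $X=0.6949\ldots$ and $\lambda=1.7085\ldots$. It follows that
\[
d<1.2,\qquad X<0.7,\qquad q<\tanh^2(0.6)<0.29 .
\]

\emph{Step 3: a lower bound for $H$.} Since $v^2=Xq<0.203$, the series give
\[
v^2\le J_e\le v^2+v^4/5,\qquad J_o/v\ge2-v^2/3-v^4/8 .
\]
Put $M_0:=\lambda/\gamma-1$ and $M_1:=1-1/\gamma$. Comparing coefficients in \eqref{series} gives $\gamma\le\lambda\le3\gamma-2$, and so $0\le M_0\le2M_1$. The square bracket in $H$ is at least $M_0-M_1q$. Also
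\[
1-\frac{2q}3-\frac{q^2}3\le(1-q)\sigma=1-\sum_{j\ge1}\frac{2q^j}{4j^2-1}\le1-\frac{2q}3 .
\]
Hence the last term of $H$ is at least $M_0-(2M_0/3+M_1)q$. Collect terms, using $\frac13+\frac25+(1+q)X/8<0.85$. The result is
\begin{equation}\label{H}
H\ge-D+q\,(h-0.85Xq),\qquad h:=X\Big(\lambda-\frac13\Big)-\frac23M_0-M_1 .
\end{equation}

\emph{Step 4: two cases.} Suppose first that $d\le d_*$. Then $D\le0$ and $q<\tanh^2(0.535)<0.24$. Moreover
\[
h\ge X\Big(\lambda-\frac13\Big)-\frac23(\lambda-\gamma)-(\gamma-1)\ge\frac29X,
\]
because the middle expression is a power series in $X$ with positive coefficients, starting with $2X/9$. As $0.85\times0.24<2/9$, \eqref{H} gives $H>0$.

Suppose next that $d_*<d<1.2$. On $[d_*,1.2]$ one has $0.617<X<0.7$, $\lambda>1.555$ and $\gamma>4/3$. The ratio $\lambda/\gamma$ increases with $X$, since the ratios $(2j+1)/(j+1)$ of the coefficients increase. The values at $d=1.2$ thus give $\lambda/\gamma<1.19$.

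The function $\rho(X):=2-X-1/\lambda$ decreases on this range, because $\lambda'(X)\le\lambda'(0.7)<2.31<\lambda^2$. It equals $1/\theta_*$ at $d_*$. Also $\gamma-\theta_*\le q(\theta_*-1-q/3)$ by \eqref{theta}. Therefore
\[
D=\lambda\Big(\rho-\frac1\gamma\Big)\le\frac\lambda\gamma\cdot\frac{\gamma-\theta_*}{\theta_*}
\le1.19\,q\Big(1-\frac{1+q/3}{1.356}\Big)\le q\,(0.313-0.29q).
\]
With $q<0.29$, \eqref{H} now gives
\[
H/q\ge h-0.313-q\,(0.85X-0.29)\ge h-X/4-0.229 .
\]
Finally $h=X(\lambda-\frac13)-\frac13-(2\lambda-3)/(3\gamma)$. Using $\gamma>4/3$, and then $\lambda>1.555$ and $X>0.617$,
\[
h-\frac X4\ge\lambda\Big(X-\frac12\Big)-\frac{7X}{12}+\frac5{12}>0.238 .
\]
So $H>0$ in this case as well, which contradicts Step 1.
\end{proof}

\end{document}
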